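# SPECTRAL CURVATURE AS DISTANCE TO STABILITY FOR ANNEALED DIFFUSION NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion models with a time-varying tail index accumulate noise whose characteristic exponent is a mixture of powers. This noise is known not to be stable, and its spectral curvature is known to be a weighted variance of the indices. Neither fact determines how far the noise is from a stable law. We show that its total variation distance to the family of all stable laws is comparable to the exponent times the curvature, both evaluated at one explicit, dimension-dependent radius. The constants depend only on a lower bound for the indices, so the result is uniform in the dimension, the chain length and the schedule, up to and including the Gaussian endpoint. For every $k$, we also determine the distance to sums of $k$ independent isotropic stable vectors, up to a factor polynomial in $k$. This yields the exact geometric rate at which annealed noise can be compressed, and its distance to stability at every step of the half-cosine chain.

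## 1 INTRODUCTION

Stable-noise diffusion models rest on a closure property: independent stable increments with a common tail index add up to a stable vector (Yoon et al., 2023; Shariatian et al., 2025). The Annealed Denoising Lévy Probabilistic Model (A-DLPM) of Anonymous (2026) gives up this property by letting the index change along the chain. Theorem 1 of that paper shows that the accumulated noise, called the residual, is not stable once two active indices differ. Its Theorem 2 identifies the log–log curvature of the characteristic exponent with a weighted variance of the indices.

These results leave the size of the effect open. A law that is not stable may still be statistically indistinguishable from a stable law, or from a sum of two or three stable vectors. Curvature is a natural measure of the gap, but it varies with the frequency and vanishes at both ends of the frequency axis. Image models add a further difficulty, because the dimension is large while the indices approach 2.

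We determine the gap in all of these regimes. Let $\Psi$ be the characteristic exponent and $\alpha_{\rm eff}$ its log–log slope, and let $r_d$ solve $\Psi(r)(2-\alpha_{\rm eff}(r)+d^{-1/2})=1$. Then the residual $Y\in\mathbb R^d$ satisfies

$$\inf_{Q\ \text{stable}}\mathrm{TV}(\mathrm{Law}(Y),Q)\ \asymp\ \Psi(r_d)\,\frac{\mathrm d^2\log\Psi}{\mathrm d(\log r)^2}(r_d).$$

The paper makes four contributions.

- **Curvature as a distance.** Theorem 1 proves this estimate, with constants depending only on a lower bound for the indices. The competing stable law may be shifted, skewed or anisotropic.
- **Any number of components.** Theorem 2 identifies the best error attainable with $k$ isotropic stable summands, for each individual schedule and dimension, up to a polynomial in $k$.
- **Optimal compression.** Corollary 3 gives the exact geometric rate of this error. Order $\log(1/\varepsilon)$ stable draws reproduce the residual to accuracy $\varepsilon$, however long the chain is.
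- **The half-cosine chain.** Corollary 4 gives the order of the distance to stability jointly in time, chain length and dimension.

## 2 Related Work

**Variable tail indices.** The closest results are Theorems 1 and 2 of Anonymous (2026), described above. Jiao et al. (2026) also note the failure of closure, and avoid it by prescribing stable marginals directly. The sampling bounds of Cherkaoui et al. (2026) concern a fixed index. In probability, the same laws arise as marginals of multistable processes, for which constructions, tail estimates and functional limits are available (Falconer & Liu, 2012; Ayache, 2013; Fan & Lévy Véhel, 2015).

**Distances and finite approximations.** Kanter (1975) proves total variation inequalities for pairs of symmetric stable laws. Deng et al. (2024) and Liu et al. (2026) obtain optimal rates in $2-\alpha$ for the passage from stable to Brownian noise. These works compare two specified models. Optimization over a competing family is studied by Letac & Massam (2020), for the Gaussian closest in $L^2$ to a scale mixture, and by Ma et al. (2024), for finite Gaussian location mixtures. Hackmann & Kuznetsov (2016) use Gaussian quadrature to approximate Lévy processes. We know of no earlier two-sided estimate for the distance from a mixed-power law to the stable family, even in dimension one.

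**Exponential sums and Blaschke products.** In the variable $-\log r$, the exponent is a completely monotone function. Geometric upper bounds for its uniform approximation by exponential sums are known; see Koyama (2023) and the work of Kammler and of Braess and Hackbusch reviewed there. The rate constant in Corollary 3 is Zolotarev's (Beckermann & Townsend, 2017). Minimal Blaschke products and their orthogonality relations come from optimal quadrature and meromorphic approximation (Andersson & Bojanov, 1984; Baratchart et al., 2001). Lemma 5 is a case of the Hankel-operator bound of Glover et al. (1988), and Lemma 6 adapts the inequality of Newman (1976). What we add is the two-sided passage from these scalar problems to total variation, with no loss in the dimension.

## 3 Mixed-Power Laws

### 3.1 Index measures

Given indices $\alpha_j\in(0,2]$ and a noise schedule $\beta_j\in(0,1)$, the A-DLPM residual is

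$$Y_t=\sum_{j=1}^t w_{j,t}S_j,\qquad w_{j,t}=\beta_j^{1/\alpha_j}\prod_{l=j+1}^t(1-\beta_l)^{1/\alpha_l},$$

where the $S_j\in\mathbb R^d$ are independent and $\mathbb Ee^{\mathrm i\langle u,S_j\rangle}=e^{-\|u\|^{\alpha_j}}$.

More generally, for a finite positive measure $\mu$ on $(0,2]$, let $P_\mu$ be the law on $\mathbb R^d$ with characteristic function

$$\exp\{-\Psi_\mu(\|u\|)\},\qquad \Psi_\mu(r):=\int r^\alpha\,\mu(\mathrm d\alpha).$$

We call $\mu$ the *index measure*, and assume that the target measure $\mu$ is nonzero. The residual $Y_t$ has index measure $\mu_t=\sum_jw_{j,t}^{\alpha_j}\delta_{\alpha_j}$. The continuous-time residual of Anonymous (2026, Theorem 13) is also of the form $P_\mu$.

Write $\alpha_{\rm eff}(r)$ and $V_\mu(r)$ for the first and second derivatives of $\log\Psi_\mu$ with respect to $\log r$. As that paper observes, they are the mean and variance of the probability measure $r^\alpha\mu(\mathrm d\alpha)/\Psi_\mu(r)$. Thus

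$$\Psi_\mu(r)V_\mu(r)=\min_{b\in\mathbb R}\int(\alpha-b)^2r^\alpha\,\mu(\mathrm d\alpha).\tag{1}$$

### 3.2 The resolution radius

Define $r_d=r_d(\mu)$ as the unique positive solution of

$$\int\big(2-\alpha+d^{-1/2}\big)\,r^\alpha\,\mu(\mathrm d\alpha)=1.\tag{2}$$

The motivation is that $P_\mu$ is a Gaussian law with a random variance, and one observation reveals that variance to relative precision $d^{-1/2}$. When the indices are near 2, the variance itself has relative fluctuations of order $2-\alpha$. Equation (2) adds these two sources of smoothing.

### 3.3 Approximation errors

With $\mathrm{TV}(P,Q):=\sup_E|P(E)-Q(E)|$, set

$$D_{\rm st}(\mu):=\inf_{Q\text{ stable on }\mathbb R^d}\mathrm{TV}(P_\mu,Q),\qquad D_k(\mu):=\inf_{\#\operatorname{supp}\nu\le k}\mathrm{TV}(P_\mu,P_\nu).$$

The second infimum ranges over sums of at most $k$ independent centered isotropic stable vectors, with arbitrary indices and scales. Both errors depend on $d$.

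For $b\in(0,\infty)^k$, define

$$B_b(z):=\prod_{i=1}^k\frac{z-b_i}{z+b_i},\qquad H_k(\mu;r):=\inf_{b\in(0,2]^k}\int B_b(\alpha)^2\,r^\alpha\,\mu(\mathrm d\alpha).$$

The quantity $H_k$ is a higher-order version of curvature. Indeed, if $\mu$ is supported in $[a,2]$, then (1) gives

$$\tfrac1{16}\Psi_\mu(r)V_\mu(r)\le H_1(\mu;r)\le\tfrac1{4a^2}\Psi_\mu(r)V_\mu(r).\tag{3}$$

## 4 How Far Is the Residual from Stability?

**Theorem 1 (Curvature determines the distance to stability).** *For every $a\in(0,2]$ there are constants $c_a,C_a>0$ such that, for every $d\ge1$ and every index measure $\mu$ on $[a,2]$,*

$$c_a\,\Psi_\mu(r_d)V_\mu(r_d)\ \le\ D_{\rm st}(\mu)\ \le\ D_1(\mu)\ \le\ C_a\,\Psi_\mu(r_d)V_\mu(r_d).$$

The left side is positive whenever two active indices differ, so the non-representability theorem of Anonymous (2026) follows. The right side shows that curvature at $r_d$ is the only obstruction to a stable approximation. The theorem also shows that shifts, skewness and anisotropy improve the approximation by at most a constant factor.

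**Theorem 2 (Distance to sums of $k$ stable vectors).** *For all $d,k\ge1$ and every index measure $\mu$ on $(0,2]$,*

$$D_k(\mu)\ \ge\ 10^{-5}k^{-3}\,H_k(\mu;r_d).\tag{4}$$

*If $\mu$ is supported in $[a,2]$, there is a positive measure $\nu$ on at most $k$ points of the convex hull of $\operatorname{supp}\mu$ such that*

$$D_k(\mu)\ \le\ \mathrm{TV}(P_\mu,P_\nu)\ \le\ (2k)^{C_a}\,H_k(\mu;r_d),\tag{5}$$

*where $C_a$ depends only on $a$.*

The main difficulty in (4) is that $\Psi_\mu(r_d)$ can be as large as $\sqrt d$. The characteristic function is then exponentially small at the relevant radius. We use the test functions $\exp(-\mathrm ir^2\|y\|^2/2d)$ instead. They evaluate the exponent along a complex ray, blurred by a chi-square variable, and a derivative inequality removes the blur. For (5), we construct a positive quadrature rule for Banach-valued holomorphic functions and apply it to complex powers of the Laplacian in $L^1(\mathbb R^d)$.

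Appendices B–D prove Theorem 2, and Appendix E proves Theorem 1.

## 5 Consequences for Annealing Schedules

### 5.1 The optimal number of stable components

For $0<a<a'\le2$, put

$$\varrho:=\exp\left\{-2\pi\frac{\mathsf K(a/a')}{\mathsf K\big(\sqrt{1-(a/a')^2}\big)}\right\},\qquad \mathsf K(\lambda):=\int_0^{\pi/2}\frac{\mathrm d\phi}{\sqrt{1-\lambda^2\sin^2\phi}}.$$

For the range $[1.5,2]$ used by A-DLPM, $\varrho\approx1/776$.

**Corollary 3 (Exact compression rate).** *There is $C=C(a,a')$ such that*

$$D_k(\mu)\le(2k)^C\varrho^k$$

*for all $d,k\ge1$ and all $\mu$ on $[a,a']$. If $\mu$ dominates a positive multiple of Lebesgue measure on $[a,a']$, then also*

$$D_k(\mu)\ge c_\mu k^{-6}\varrho^k,$$

*with $c_\mu>0$ independent of $d$ and $k$. For each $k$, this lower bound holds for some finitely supported $\mu$ on $[a,a']$, with a constant depending only on $a,a'$.*

Consequently, as $\varepsilon\downarrow0$,

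$$k=\frac{\log(1/\varepsilon)}{\log(1/\varrho)}+O\big(\log\log(1/\varepsilon)\big)$$

components suffice for accuracy $\varepsilon$, and the leading constant cannot be reduced.

An A-DLPM training example at time $t$ is a function of a data point and the independent residual $Y_t$. Algorithm 1 of Anonymous (2026) generates it with order $t$ positive stable draws. Once $\nu$ has been computed, $k$ such draws and one Gaussian vector reproduce its law to accuracy $\varepsilon$.

### 5.2 The half-cosine chain

The standard A-DLPM chain of length $N$ uses

$$\alpha_j=\frac32+\frac12\sin^2\frac{\pi j}{2(N-1)},\qquad \beta_j=1-\frac{q_j}{q_{j-1}},\qquad q_j=\frac{\sin^2(\omega(1-j/N))}{\sin^2\omega},$$

with $\omega=\pi/2.016$.

**Corollary 4 (Distance to stability along the chain).** *Let $N\ge16$, $2\le t\le N-1$ and $d\ge1$. Set $\tau:=1-t/N$ and $x:=\min\{\tau d^{1/4},(\log(e/\tau))^{-1/2}\}$. Then, with absolute constants,*

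$$D_{\rm st}(\mu_t)\ \asymp\ \Big(\frac tN\Big)^4\frac{x^{3/2}}{\sqrt{\log(e/x)}}.$$

At the terminal step, the distance is of order $N^{-3/2}(\log N)^{-1/2}$ in any fixed dimension. For $d\ge N^4$ it is of order $(\log N)^{-3/4}(\log\log N)^{-1/2}$. Hence no radius independent of $d$ could replace $r_d$ in Theorem 1.

## 6 Conclusion

The exponent and its curvature at the resolution radius determine the distance from annealed noise to the stable family. A minimal Blaschke product at the same radius plays this role for sums of $k$ isotropic stable vectors. Midway through the half-cosine chain, the residual stays a fixed distance from every stable law. It can nevertheless be reproduced with a number of stable components that is logarithmic in the inverse accuracy and independent of the chain length and the dimension.

## References

N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. AMS, 1990.

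J.-E. Andersson and B. D. Bojanov. A note on the optimal quadrature in $H^p$. *Numer. Math.*, 44, 1984.

Anonymous. Tail-index annealing for long-tailed diffusion models. Submission to ICLR 2027, 2026.

A. Ayache. Sharp estimates on the tail behavior of a multistable distribution. *Statist. Probab. Lett.*, 83, 2013.

A. V. Balakrishnan. Fractional powers of closed operators and the semigroups generated by them. *Pacific J. Math.*, 10, 1960.

L. Baratchart, V. A. Prokhorov, and E. B. Saff. Best meromorphic approximation of Markov functions on the unit circle. *Found. Comput. Math.*, 1, 2001.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017. arXiv:1609.09494.

H. Cherkaoui, H. Halconruy, and A. Ocello. Do heavy tails help diffusion? On the subtle trade-off between initialization and training. arXiv:2605.13175, 2026.

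C. Deng, X. Li, R. L. Schilling, and L. Xu. Total variation distance between SDEs with stable noise and Brownian motion. arXiv:2407.21306, 2024.

K. J. Falconer and L. Liu. Multistable processes and localizability. *Stochastic Models*, 28, 2012.

X. Fan and J. Lévy Véhel. Multistable Lévy motions and their continuous approximations. arXiv:1503.06623, 2015.

K. Glover, R. F. Curtain, and J. R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.*, 26, 1988.

D. Hackmann and A. Kuznetsov. Approximating Lévy processes with completely monotone jumps. *Ann. Appl. Probab.*, 26, 2016.

Y. Jiao, L. Kang, J. Z. Yang, C. Yuan, and R. Zhang. Annealed Lévy diffusion via Gaussian surrogate reverse dynamics. arXiv:2610.19692, 2026.

M. Kanter. Stable densities under change of scale and total variation inequalities. *Ann. Probab.*, 3, 1975.

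Y. M. Koyama. Exponential sum approximations of finite completely monotonic functions. arXiv:2301.08931, 2023.

G. Letac and H. Massam. Gaussian approximation of Gaussian scale mixtures. *Kybernetika*, 56, 2020.

X. Liu, C. Ren, and M. Wu. The non-Gaussian to Gaussian transition: pointwise heat kernel estimates and optimal convergence rates. arXiv:2603.14502, 2026.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

D. J. Newman. Derivative bounds for Müntz polynomials. *J. Approx. Theory*, 18, 1976.

G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

D. Shariatian, U. Simsekli, and A. Durmus. Denoising Lévy probabilistic models. In *ICLR*, 2025.

M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.*, 6, 1978.

E. B. Yoon, K. Park, S. Kim, and S. Lim. Score-based generative models with Lévy processes. In *NeurIPS*, 2023.

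## APPENDIX

The proofs appear in the following order.

- Appendix A records the normalization and the scale-mixture representation.
- Appendix B proves two inequalities for Laplace transforms.
- Appendices C and D prove the lower and upper bounds of Theorem 2.
- Appendix E treats arbitrary stable competitors and proves Theorem 1.
- Appendix F proves the corollaries and states the scope of the results.

## A Notation and Scale Facts

Put $h:=d^{-1/2}$ and $\Lambda(\mu):=\int(2-\alpha+h)\,\mathrm d\mu$. Multiplying a vector with law $P_\mu$ by $\lambda>0$ replaces $\mu$ by $\lambda^\alpha\mu$. This dilation preserves total variation and each class of competitors. Taking $\lambda=r_d$, we may assume that $\mu$ is *normalized*, meaning $\Lambda(\mu)=1$ and $r_d=1$. We then write $H_k:=H_k(\mu;1)$.

For normalized $\mu$,

$$\int(2-\alpha)\,\mathrm d\mu\le1,\qquad \Psi_\mu(\sqrt h)\le1,\qquad H_k\le\tfrac12.\tag{6}$$

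The second bound follows from $h^{\alpha/2}\le1-\alpha/2+h\alpha/2\le2-\alpha+h$. For the third, place one node at 2 and use

$$\Big(\frac{2-\alpha}{2+\alpha}\Big)^2\le\frac{2-\alpha}2.\tag{7}$$

The function $s\mapsto\Psi_\mu(\sqrt s)$ is a Bernstein function vanishing at zero. Hence there is a random variable $A_\mu\ge0$ with

$$\mathbb Ee^{-sA_\mu}=\exp\Big\{-\int s^{\alpha/2}\,\mathrm d\mu\Big\},\qquad\operatorname{Re}s\ge0,\tag{8}$$

where complex $s$ is reached by analytic continuation and continuity. If $Z\sim\mathcal N(0,I_d)$ is independent of $A_\mu$, then $\sqrt{2A_\mu}\,Z\sim P_\mu$. We write $G:=\|Z\|^2/d$, so that $\mathbb EG=1$ and $\operatorname{Var}G=2h^2$.

Two elementary bounds will be used repeatedly. For $\alpha\in[0,2]$,

$$\frac{2-\alpha}2\le\cos\frac{\pi\alpha}4\le\frac{\pi(2-\alpha)}4.\tag{9}$$

Also, $|\operatorname{Log}(1+w)|\le|w|/(1-|w|)$ for $|w|<1$. For real $s,s'$, this gives

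$$s\le1,\quad\eta\le\tfrac1{100},\quad|e^{-s}-e^{-s'}|\le2\eta\quad\Longrightarrow\quad|s-s'|\le6\eta.\tag{10}$$

## B Laplace Transforms with Few Negative Terms

In this appendix, $\sigma$ is a finite real signed measure on $(0,2]$, and

$$f(x):=\int e^{-\alpha x}\,\sigma(\mathrm d\alpha),\qquad\|f\|:=\sup_{x\ge0}|f(x)|.$$

**Lemma 5 (Testing against a Blaschke product).** *For $c\in(0,\infty)^n$, we have $|\int B_c\,\mathrm d\sigma|\le(2n+1)\|f\|$.*

*Proof.* By partial fractions, $B_c(z)=1+\int_0^\infty e^{-zx}\kappa(x)\,\mathrm dx$ for an exponential polynomial $\kappa$. Put $\phi_i(z):=(z-c_i)/(z+c_i)$. Telescoping gives

$$\frac{B_c(z)-B_c(w)}{z-w}=\sum_{j=1}^n\Big[\frac{\sqrt{2c_j}}{z+c_j}\prod_{i<j}\phi_i(z)\Big]\Big[\frac{\sqrt{2c_j}}{w+c_j}\prod_{i>j}\phi_i(w)\Big].$$

The left side is the double Laplace transform of $-\kappa(x+y)$. The brackets are Laplace transforms of exponential polynomials $u_j$ and $v_j$. Since $|\phi_i|=1$ on the imaginary axis, Plancherel's theorem shows that $u_j$ and $v_j$ have norm one in $L^2(0,\infty)$.

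Thus $\kappa(x+y)=-\sum_ju_j(x)v_j(y)$. Setting $y=x$ and applying Cauchy–Schwarz gives $\|\kappa\|_1\le2n$. The claim follows from $\int B_c\,\mathrm d\sigma=f(0)+\int_0^\infty\kappa f$. □

**Lemma 6 (Derivative inequality).** *Suppose that $\sigma$ is nonnegative outside $\{b_1,\dots,b_k\}\subset(0,2]$, and let $L:=34k^2$. Then*

$$0\le\int B_b^2\,\mathrm d\sigma\le5k\|f\|,\tag{11}$$

*and, for $x\ge0$ and $y\in\mathbb R$,*

$$|f(x+y)-f(x)|\le(e^{L|y|}-1)\|f\|.\tag{12}$$

*Proof.* The measure $B_b^2\sigma$ is positive. Lemma 5 with $n=2k$ bounds its mass by $(4k+1)\|f\|$, which proves (11).

List each $b_i$ twice as $c_1,\dots,c_{2k}$. Let $\Pi_j:=\prod_{i\le j}\phi_i$, with $\Pi_0=1$. Since $z(1-\phi_j(z))=c_j(1+\phi_j(z))$, telescoping gives

$$z=zB_b(z)^2+\sum_{j=1}^{2k}c_j\big(\Pi_{j-1}(z)+\Pi_j(z)\big).$$

Integrate against $\sigma$. Use positivity and $\alpha\le2$ for the first term, and Lemma 5 for the others. This yields

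$$|f'(0)|\le\Big(2(4k+1)+2\sum_{j=1}^{2k}4j\Big)\|f\|\le L\|f\|.$$

Multiplying $\sigma$ by $e^{-\alpha x}$ or by $\alpha$ preserves the hypothesis. Hence $\|f'\|\le L\|f\|$, and inductively $\|f^{(j)}\|\le L^j\|f\|$. The Taylor series of the entire function $f$ at $x$ now gives (12). □

## C Proof of the Lower Bound

For $Y\sim P_\mu$ and $r\ge0$, define

$$\Phi_\mu(r):=\int e^{\mathrm i\pi\alpha/4}r^\alpha\,\mathrm d\mu,\qquad\chi_\mu(r):=\mathbb Ee^{-\mathrm ir^2\|Y\|^2/(2d)}=\mathbb Ee^{-\Phi_\mu(r\sqrt G)}.$$

The last equality follows from (8), because $\|Y\|^2/(2d)$ has the law of $A_\mu G$. Note that $\operatorname{Re}\Phi_\mu\ge0$.

**Proposition 7 (Two families of tests).** *Let $\mu$ be normalized, and let $\nu$ be a positive measure on $\{b_1,\dots,b_k\}\subset(0,2]$. Suppose that*

(i) *$|e^{-\Psi_\mu(r)}-e^{-\Psi_\nu(r)}|\le2\eta$ for $0\le r\le\sqrt h$;*

(ii) *$|\chi_\mu(r)-\chi_\nu(r)|\le2\eta$ for $0\le r\le1/8$.*

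*Then $H_k\le10^5k^3\eta$.*

Both hypotheses hold with $\eta=\mathrm{TV}(P_\mu,P_\nu)$, so the proposition proves (4).

*Proof.* By (6), we may assume $\eta\le1/100$.

**Step 1.** By (6), (10) and (i), we have $|\Psi_\mu-\Psi_\nu|\le6\eta$ on $[0,\sqrt h]$. Applying (11) to $\sigma=h^{\alpha/2}(\mu-\nu)$ gives

$$hH_k\le\int B_b^2h^{\alpha/2}\,\mathrm d\mu\le30k\eta.$$

This proves the claim when $\sqrt d\le2000k^2$. From now on, assume $\sqrt d>2000k^2$. In particular, $\sqrt d\ge56L$ and $\sqrt h<1/8$.

**Step 2.** We obtain a rough bound on $\Xi:=\Phi_\mu-\Phi_\nu$. Step 1 gives $\Psi_\nu(\sqrt h)\le2$. For any index measure, $\Psi(r)/r^2$ is nonincreasing. Therefore

$$\Psi_\mu(1/8)\le\frac1{64h},\qquad\Psi_\nu(1/8)\le\frac2{64h}.$$

The map $e^{-z}$ is 1-Lipschitz on $\operatorname{Re}z\ge0$, and $|G^{\alpha/2}-1|\le|G-1|$. For $r\le1/8$, it follows that

$$|\chi_\mu(r)-e^{-\Phi_\mu(r)}|\le\sqrt2\,h\,\Psi_\mu(r)<0.023,\qquad|\chi_\nu(r)-e^{-\Phi_\nu(r)}|<0.045.$$

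By (6) and (9), $|e^{-\Phi_\mu(r)}|\ge e^{-\pi/4}>0.45$. Combining these bounds with (ii) gives

$$|\chi_\mu(r)|\ge\frac25,\qquad|e^{\Xi(r)}-1|\le\frac{0.023+0.045+0.02}{0.45}<\frac15.$$

The function $\Xi$ is continuous and $\Xi(0)=0$, so it is the principal logarithm of $e^\Xi$ on $[0,1/8]$. On this interval,

$$|\Xi|\le\tfrac54|e^\Xi-1|\le\tfrac14.\tag{13}$$

Let $\delta:=\sup_{[0,1/8]}|\Xi|$.

**Step 3.** We bound the effect of $G$ in terms of $\delta$. The real and imaginary parts of $x\mapsto\Xi(e^{-x}/8)$ are the Laplace transforms of

$$\sigma_1:=8^{-\alpha}\cos(\pi\alpha/4)(\mu-\nu),\qquad\sigma_2:=8^{-\alpha}\sin(\pi\alpha/4)(\mu-\nu).$$

Both measures satisfy the hypothesis of Lemma 6. For $r\le1/8$, (12) gives

$$|\Xi(r\sqrt G)-\Xi(r)|\le\sqrt2\,\delta\,\big(e^{L|\log G|/2}-1\big)\le\sqrt2\,\delta\,|G^{L/2}-G^{-L/2}|.$$

The chi-square moments

$$\mathbb EG^L=\prod_{j=0}^{L-1}(1+2j/d),\qquad\mathbb EG^{-L}=\prod_{j=1}^L(1-2j/d)^{-1}$$

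are both at most $e^{4L^2/d}$. By Cauchy–Schwarz,

$$\mathbb E|G^{L/2}-G^{-L/2}|\le\big(2e^{4L^2/d}-2\big)^{1/2}\le\frac{4L}{\sqrt d}\le\frac1{14}.$$

**Step 4.** For $r\le1/8$, write

$$(e^{\Xi(r)}-1)\chi_\mu(r)=\chi_\nu(r)-\chi_\mu(r)+\mathbb E\Big[e^{\Xi(r)-\Phi_\mu(r\sqrt G)}-e^{-\Phi_\nu(r\sqrt G)}\Big].$$

The two exponents inside the expectation have real parts at most $1/4$, and their difference is $\Xi(r)-\Xi(r\sqrt G)$. By Step 3, the expectation has modulus at most $e^{1/4}\sqrt2\,\delta/14\le\delta/7$. Using (ii), (13) and $|\chi_\mu|\ge2/5$, we get

$$\tfrac8{25}\delta\le2\eta+\tfrac17\delta,\qquad\text{so}\qquad\delta\le12\eta.$$

Finally, apply (11) to $\sigma_1$ and $\sigma_2$ and add the results. Since $\cos+\sin\ge1$ on $[0,\pi/2]$, this gives $H_k/64\le10k\delta\le120k\eta$. □

## D Proof of the Upper Bound

Let $F$ be holomorphic on $\{\operatorname{Re}z>0\}$, with values in a complex Banach space. For $K\ge2$, call $F$ *$K$-admissible* if

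$$\|F(x+\mathrm iy)\|\le x^{-1}(2+x)^{K(1+x)}e^{K|y|}\qquad(x>0,\ y\in\mathbb R).$$

For example, the scalar function $2-z+h$ is $K$-admissible for every $K\ge2$.

### D.1 Dimension-free smoothing

**Lemma 8 (Complex powers of the Laplacian).** *There is $K=K(a)\ge2$ with the following property. If $\mu$ is supported in $[a,2]$ and $\Lambda(\mu)\ge1/2$, then $\|u\|^ze^{-\Psi_\mu(\|u\|)}$ is the Fourier transform of a function $F_\mu(z)\in L^1(\mathbb R^d)$ for $\operatorname{Re}z>0$, and $F_\mu$ is $K$-admissible.*

*Proof.* Constants $C$ depend only on $a$. Let $\varphi_s$ be the density of $\mathcal N(0,2sI_d)$. Then $P_\mu$ has density $p_\mu=\mathbb E\varphi_{A_\mu}$.

**Step 1.** We show that $\|\Delta p_\mu\|_1\le C$. Let $M$ be the total mass of $\mu$. Either $hM\ge1/4$ or $\int(2-\alpha)\,\mathrm d\mu\ge1/4$.

In the first case, use

$$\|\Delta\varphi_s\|_1=\frac{\mathbb E\big|\|Z\|^2-d\big|}{2s}\le\frac{\sqrt d}s.$$

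Since $M\ge1/4$ and $2/a\ge1$,

$$\mathbb EA_\mu^{-1}=\int_0^\infty e^{-\Psi_\mu(\sqrt s)}\,\mathrm ds\le\int_0^\infty\big(e^{-Ms}+e^{-Ms^{a/2}}\big)\,\mathrm ds\le\frac CM.$$

Hence $\|\Delta p_\mu\|_1\le C\sqrt d/M\le4C$.

In the second case, (8) and (9) give $|\mathbb Ee^{\mathrm i\xi A_\mu}|\le\exp(-|\xi|^{a/2}/8)$ for $|\xi|\ge1$. Thus $A_\mu$ has a smooth density $f\le C$ on $\mathbb R$, which vanishes on $(-\infty,0]$ and at infinity.

For each $c\in(0,1)$, the variable $A_\mu$ has the law of $cA_\mu$ plus an independent copy of $A_{(1-c^{\alpha/2})\mu}$. It is therefore self-decomposable. Every self-decomposable law on $\mathbb R$ is unimodal (Yamazato, 1978), so $\|f'\|_1=2\sup f\le C$. Comparing Fourier transforms shows that

$$\Delta p_\mu=-\int_0^\infty f'(s)\varphi_s\,\mathrm ds,$$

and again $\|\Delta p_\mu\|_1\le C$.

**Step 2.** For $j\ge1$, dilating $P_{\mu/j}$ by $j^{1/a}$ gives the index measure $j^{\alpha/a-1}\mu\ge\mu$. Step 1 and scaling yield $\|\Delta p_{\mu/j}\|_1\le Cj^{2/a}$. Since $p_\mu$ is the $j$-fold convolution of $p_{\mu/j}$, the functions $f_j:=(-\Delta)^jp_\mu$ satisfy

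$$\|f_0\|_1=1,\qquad\|f_j\|_1\le(Cj^{2/a})^j.\tag{14}$$

**Step 3.** We use the representation of Balakrishnan (1960), which for scalars is a beta integral:

$$s^\zeta=\frac{\sin\pi\zeta}{\pi(1-\zeta)}\int_0^\infty\lambda^{\zeta-1}\frac{s^2}{(\lambda+s)^2}\,\mathrm d\lambda,\qquad s\ge0,\quad0<\operatorname{Re}\zeta<2.$$

The prefactor equals $\int_0^1\cos(\pi(1-\zeta)v)\,\mathrm dv$, so its modulus is at most $e^{\pi|\operatorname{Im}\zeta|}$.

The resolvent $R_\lambda=(\lambda-\Delta)^{-1}$ is convolution with $\int_0^\infty e^{-\lambda s}\varphi_s\,\mathrm ds$, and has norm at most $1/\lambda$ on $L^1$. The function $(I-\lambda R_\lambda)^2f_j=R_\lambda^2f_{j+2}$ therefore has norm at most $\min\{4\|f_j\|_1,\lambda^{-2}\|f_{j+2}\|_1\}$. It follows that

$$F_\mu(2j+2\zeta):=\frac{\sin\pi\zeta}{\pi(1-\zeta)}\int_0^\infty\lambda^{\zeta-1}R_\lambda^2f_{j+2}\,\mathrm d\lambda$$

is holomorphic in $L^1$ for $0<\operatorname{Re}\zeta<2$. It has the required Fourier transform, so the definitions for different $j$ agree. Splitting the integral at $\lambda=1$ gives

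$$\|F_\mu(2j+2\zeta)\|_1\le e^{\pi|\operatorname{Im}\zeta|}\Big(\frac{4\|f_j\|_1}{\operatorname{Re}\zeta}+\frac{\|f_{j+2}\|_1}{2-\operatorname{Re}\zeta}\Big).$$

Given $x>0$, choose an integer $j\ge0$ with $\min(x,1)/2\le x/2-j\le3/2$. Then $j+2\le2+x$, and (14) gives admissibility for a sufficiently large $K(a)$. □

### D.2 A positive quadrature rule

**Lemma 9 (Quadrature for admissible functions).** *For every $\mu$ on $[a,2]$, $K\ge2$ and $k\ge1$, there is a positive measure $\nu$ on at most $k$ points of the convex hull of $\operatorname{supp}\mu$ such that*

$$\Big\|\int F\,\mathrm d(\mu-\nu)\Big\|\le(2k)^{C(a,K)}H_k(\mu;1)$$

*for all $K$-admissible $F$ simultaneously.*

*Proof.* If $\mu$ has at most $k$ support points, take $\nu=\mu$. Assume that it has more.

**Step 1.** We remove the growth of $F$ in the imaginary direction. Set

$$T:=(2+4k)^{10K},\qquad g(z):=T^{-z}(1+z)^{2K(1+z)},\qquad U:=gF.$$

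For $z=x+\mathrm iy$ with $x>0$, and $v:=|y|/(1+x)$,

$$\log|(1+z)^{1+z}|=(1+x)\Big(\log(1+x)-\int_0^v\arctan s\,\mathrm ds\Big).$$

The integral is at least $(v-1)/2$. Hence $|g(z)|\le T^{-x}(2+x)^{4K(1+x)}e^{-K|y|}$, and

$$\|U(z)\|\le x^{-1}T^{-x}(2+x)^{5K(1+x)}.$$

In particular, $U$ is bounded on the strip $\Omega:=\{a/(2k)\le\operatorname{Re}z\le4k\}$. On the right boundary line, the choice of $T$ gives $\|U\|\le1$. On both boundary lines,

$$\|U\|\le3^{10K}\,2k/a.\tag{15}$$

On $[a,2]$, the function $g$ is positive and $1/g\le T^2$.

**Step 2.** We choose the nodes. Put $m:=\mu/g$ and $J(b):=\int B_b^2\,\mathrm dm$ for $b\in(0,\infty)^k$. Projecting a node onto the convex hull of $\operatorname{supp}\mu$ does not increase $J$. So $J$ has a global minimizer $b$ with all nodes in that hull, and

$$J(b)\le T^2H_k(\mu;1).\tag{16}$$

The nodes are distinct. Indeed, if two of them equal $c$, replace them by $ce^{s}$ and $ce^{-s}$. Their joint factor in $B_b(\alpha)$ becomes

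$$\frac{\alpha^2+c^2-2\alpha c\cosh s}{\alpha^2+c^2+2\alpha c\cosh s}.$$

At $\cosh s=1$, the derivative of its square with respect to $\cosh s$ is negative for $\alpha\ne c$ and zero for $\alpha=c$. Since $m$ has mass outside the nodes, $J$ would decrease for small $s\ne0$, a contradiction.

Write $B:=B_b$. The stationarity conditions $\partial J/\partial b_i=0$ read

$$\int\frac{\alpha B(\alpha)^2}{b_i^2-\alpha^2}\,m(\mathrm d\alpha)=0,\qquad i=1,\dots,k.\tag{17}$$

**Step 3.** Fix $\alpha\in[a,2]$ different from the nodes. Apply the residue theorem in $\Omega$ to the integrand below, which is $O(|y|^{-2})$ at infinity. Its poles are at $\alpha$ and the $b_i$, and we obtain

$$\frac{B(\alpha)^2}{2\pi\mathrm i}\int_{\partial\Omega}\frac{U(z)}{B(z)^2}\frac{2\alpha\,\mathrm dz}{z^2-\alpha^2}=U(\alpha)-\sum_i\ell_i(\alpha)U(b_i)+\sum_i\frac{2\alpha B(\alpha)^2}{b_i^2-\alpha^2}\,v_i.\tag{18}$$

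Here $v_i$ is the residue of $U/B^2$ at $b_i$, which does not depend on $\alpha$, and

$$\ell_i(\alpha):=\frac{4\alpha b_iB(\alpha)^2}{B'(b_i)^2(\alpha^2-b_i^2)^2}\ge0.$$

The identity extends to the nodes by continuity.

On $\partial\Omega$, each ratio $|z+b_i|/|z-b_i|$ is at most $(2k+1)/(2k-1)$, so $|B(z)|^{-2}\le9$. There we also have $|z^2-\alpha^2|\ge|z-\alpha|^2\ge\alpha^2/4+y^2$. The left side of (18) therefore has norm at most $36B(\alpha)^2\sup_{\partial\Omega}\|U\|$.

Define

$$\nu:=\sum_{i=1}^kg(b_i)\Big(\int\ell_i\,\mathrm dm\Big)\delta_{b_i},$$

and integrate (18) against $m$. The last sum vanishes by (17), and the rest of the right side becomes $\int F\,\mathrm d(\mu-\nu)$. By (15) and (16), its norm is at most $36\cdot3^{10K}(2k/a)T^2H_k(\mu;1)$. □

### D.3 From quadrature to total variation

*Proof of (5).* Normalize $\mu$. Take $K$ from Lemma 8 and $\nu$ from Lemma 9, and put $\varepsilon:=(2k)^{C(a,K)}H_k$. It suffices to show that $\mathrm{TV}(P_\mu,P_\nu)\le2\varepsilon$, so we may assume $\varepsilon\le1/2$.

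Lemma 9, applied to $2-z+h$, gives $\Lambda(\nu)\ge1/2$. Hence Lemma 8 applies to $\mu^s:=(1-s)\mu+s\nu$ for every $s\in[0,1]$. Now

$$e^{-\Psi_\nu}-e^{-\Psi_\mu}=\int_0^1(\Psi_\mu-\Psi_\nu)\,e^{-\Psi_{\mu^s}}\,\mathrm ds.$$

As a function of $u\in\mathbb R^d$, the integrand is dominated by an integrable function, uniformly in $s$. It is the Fourier transform of $\int F_{\mu^s}\,\mathrm d(\mu-\nu)$, whose $L^1$ norm is at most $\varepsilon$ by Lemma 9. Fourier inversion and Tonelli's theorem give $\|p_\nu-p_\mu\|_1\le\varepsilon$. □

## E Arbitrary Stable Competitors

*Proof of Theorem 1.* The upper bounds follow from (3) and (5). By (3), it remains to prove $D_{\rm st}(\mu)\ge c_aH_1(\mu;r_d)$.

**Step 1.** We reduce to symmetric competitors. If $Q$ is stable and $\check Q$ is its reflection, then $Q*\check Q$ is symmetric stable and

$$\mathrm{TV}(P_{2\mu},Q*\check Q)\le2\,\mathrm{TV}(P_\mu,Q).$$

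By (2), $r_d(2\mu)\ge2^{-1/a}r_d(\mu)$. Hence $H_1(2\mu;r_d(2\mu))\ge2^{-2/a}H_1(\mu;r_d(\mu))$.

It therefore suffices to prove $H_1\le C_a\eta$ when $\mu$ is normalized, $Q$ is symmetric stable and $\eta:=\mathrm{TV}(P_\mu,Q)$. For $d=1$ this is (4). By (6), we may assume $d\ge2$ and $\eta\le1/1500$.

A symmetric stable law has characteristic function $e^{-\psi}$, with

$$\psi(u)=\int_{\mathbb S^{d-1}}|\langle u,v\rangle|^b\,\Gamma(\mathrm dv)$$

for some $b\in(0,2]$ and a finite positive measure $\Gamma$. This is Theorem 2.4.3 of Samorodnitsky & Taqqu (1994) for $b<2$, and the spectral theorem for $b=2$.

Let $r_*$ solve $\Psi_\mu(r_*)=1$. By (6), $r_*\ge d^{-1/4}$. Comparing characteristic functions and using (10),

$$|\Psi_\mu(r)-\psi(\theta)r^b|\le6\eta\qquad(0\le r\le r_*,\ \|\theta\|=1).\tag{19}$$

**Step 2.** Suppose $b<1$. By (19) and (11), $\int B_b^2r_*^\alpha\,\mathrm d\mu\le30\eta$. Since $B_b^2\ge1/25$ on $[3/2,2]$, the probability measure $r_*^\alpha\mu$ gives that interval mass at most $1/2$. Consequently $\int(2-\alpha)r_*^\alpha\,\mathrm d\mu\ge1/4$. Together with (6), this forces $r_*\ge4^{-1/a}$, and so $H_1\le30\cdot4^{2/a}\eta$.

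**Step 3.** Suppose $b\ge1$. Then $n(u):=r_*\psi(u)^{1/b}$ is a seminorm. Taking $r=r_*$ in (19) gives $|n-1|\le6\eta$ on the unit sphere. At a unit vector $\theta$ where $n$ is differentiable, homogeneity and convexity give

$$\langle\nabla n(\theta),\theta\rangle=n(\theta)\ge1-6\eta,\qquad\|\nabla n(\theta)\|\le1+6\eta.$$

The tangential gradient of $n$ thus has squared norm at most $24\eta$. The tangential gradient of $\psi=r_*^{-b}n^b$ then satisfies, almost everywhere,

$$\|\nabla_{\mathbb S}\psi\|^2\le r_*^{-2b}\cdot4(1+6\eta)^2\cdot24\eta\le100\,d\,\eta.$$

Let $\Theta:=Z/\|Z\|$, which is uniform on the sphere and independent of $G$. The spherical Poincaré inequality gives

$$\operatorname{Var}\psi(\Theta)\le\frac{\mathbb E\|\nabla_{\mathbb S}\psi(\Theta)\|^2}{d-1}\le200\eta.$$

**Step 4.** Still assuming $b\ge1$, set $\bar\psi:=\mathbb E\psi(\Theta)$ and $\nu:=\bar\psi\,\delta_b$. The sphere is connected, so $\bar\psi=\psi(\theta)$ for some unit vector $\theta$. Hypothesis (i) of Proposition 7 follows.

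For $X\sim Q$ and $s\ge0$, Gaussian integration gives

$$\mathbb Ee^{-s\|X\|^2/(2d)}=\mathbb Ee^{-\psi(\sqrt{s/d}\,Z)}=\mathbb Ee^{-(sG)^{b/2}\psi(\Theta)}.$$

The outer two expressions are holomorphic on $\operatorname{Re}s>0$ and continuous on its closure, so they also agree at $s=\mathrm ir^2$. Put $w:=(\mathrm ir^2G)^{b/2}$, which has nonnegative real part. Expand $e^{-w\psi(\Theta)}$ about $\bar\psi$. The linear term has mean zero, so for $r\le1/8$,

$$\big|\mathbb Ee^{-w\psi(\Theta)}-\chi_\nu(r)\big|\le\tfrac12\,\mathbb E|w|^2\operatorname{Var}\psi(\Theta)\le\tfrac12\cdot\tfrac2{64}\cdot200\eta\le4\eta.$$

Here we used $r^{2b}\le1/64$ and $\mathbb EG^b\le2$. It follows that $|\chi_\mu(r)-\chi_\nu(r)|\le6\eta$. Proposition 7, with $3\eta$ in place of $\eta$, gives $H_1\le3\cdot10^5\eta$. □

## F Proofs for the Schedule Results

*Proof of Corollary 3.* Zolotarev's theorem gives

$$\varrho^k\le\min_{b\in(0,\infty)^k}\max_{\alpha\in[a,a']}B_b(\alpha)^2\le4\varrho^k,$$

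with minimizing nodes in $[a,a']$. See Akhiezer (1990, §§50–51) for the extremal function, and Beckermann & Townsend (2017, Eq. (3.1) and Corollary 3.2) for the bounds.

For the upper bound, normalize $\mu$ and take $k-1$ Zolotarev nodes together with one node at 2. By (6) and (7), $H_k\le2\varrho^{k-1}$. Now apply (5).

For the lower bound, fix $b$. Choose an interval $I\subset[a,a']$ of length $(a'-a)/k$ containing a maximizer of $B_b^2$ on $[a,a']$. The denominator of $B_b$ varies over $I$ by a factor at most $(1+|I|/a)^k\le e^{2/a}$. Its numerator $p$ has degree $k$, so expansion in Legendre polynomials gives $\max_Ip^2\le(k+1)^2|I|^{-1}\int_Ip^2$. Therefore

$$\int_a^{a'}B_b(\alpha)^2\,\mathrm d\alpha\ge c(a,a')\,k^{-3}\varrho^k.\tag{20}$$

By (2), $r_d\ge r_1$. The lower bound now follows from (20) and (4).

For the last assertion, let $\mu$ be the uniform probability measure on a fine equally spaced grid in $[a,a']$. Then $r_d\ge3^{-1/a}$. For fixed $k$, the functions $B_b^2$ are Lipschitz on $[a,a']$ uniformly in $b$. Their Riemann sums therefore converge uniformly in $b$, so (20) and (4) apply once the grid is fine enough. □

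*Proof of Corollary 4.* All implied constants are absolute.

**Step 1.** We estimate the weights. Put $u_j:=1-j/N$. For $1\le j\le N-1$,

$$\beta_j=\frac{\sin(\omega/N)\sin(\omega(u_j+u_{j-1}))}{\sin^2(\omega u_{j-1})}\asymp\frac1{Nu_j},\qquad-\log(1-\beta_j)\le\frac2{Nu_j}.$$

Also $\alpha_j-3/2\asymp(j/N)^2$ and $2-\alpha_j\asymp(u_j-1/N)^2$. These estimates show that $\sum_l(1/\alpha_l-1/2)|\log(1-\beta_l)|\lesssim1$. Hence

$$\prod_{l=j+1}^t(1-\beta_l)^{1/\alpha_l}\asymp(q_t/q_j)^{1/2}\asymp\tau/u_j.$$

Since $u_j^{2-\alpha_j}\asymp1$, we obtain for every $y>0$

$$m_j:=w_{j,t}^{\alpha_j}(y/\tau)^{\alpha_j}\asymp\frac{y^{\alpha_j}}{Nu_j^3}.$$

Suppose that $y$ is chosen so that

$$\sum_{j\le t}(2-\alpha_j+h)m_j\asymp1.\tag{21}$$

Then $r_d\asymp y/\tau$. By Theorem 1 and (1),

$$D_{\rm st}(\mu_t)\asymp W:=\min_b\sum_{j\le t}(\alpha_j-b)^2m_j.$$

Note also that $\tau\le x\le1$.

**Step 2.** Let $t\le7N/8$. Then $x$, $u_j$ and $2-\alpha_j$ are all of order one for $j\le t$. Take $y=(N/t)^{2/3}$. Since $(t/N)^2\log(N/t)$ is bounded, $m_j\asymp1/t$, and (21) holds. In this range $|\alpha_j-\alpha_l|\asymp|j^2-l^2|/N^2$. Using $t\ge2$, we get

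$$W\asymp t^{-2}\sum_{j,l\le t}(\alpha_j-\alpha_l)^2\asymp(t/N)^4.$$

**Step 3.** Let $t>7N/8$. Take $y=x$, and put $\ell:=\log(e/x)\in[1,\log(eN)]$. Direct summation gives

$$\sum_{j\le t}\frac{2-\alpha_j+h}{Nu_j^3}\asymp\log(e/\tau)+\frac h{\tau^2}\asymp x^{-2}.$$

We have $x^{\alpha_j}\ge x^2$ for every $j$, and $x^{\alpha_j}\asymp x^2$ when $u_j\le\ell^{-1/2}$. The remaining terms contribute at most $Cx^{3/2}\ell^{3/2}\lesssim1$ to (21). So (21) holds.

Choosing $b=2$ gives

$$W\lesssim\frac1N\sum_{j\le t}x^{\alpha_j}\lesssim\frac{x^{3/2}}N\sum_{j\ge1}e^{-c\ell j^2/N^2}\lesssim\frac{x^{3/2}}{\sqrt\ell}.$$

For the reverse inequality, consider two groups of terms. Those with $j\le N/(4\sqrt\ell)$ have $\alpha_j<1.6$ and total weight of order $x^{3/2}/\sqrt\ell$. Those with $\tau\le u_j\le2\tau$ have $\alpha_j>1.9$ and total weight $\gtrsim x^2/\tau^2\ge1$. Every $b$ is at distance at least $0.15$ from all indices in one of the groups. Hence $W\gtrsim x^{3/2}/\sqrt\ell$. □

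**Scope of the results.** The dependence on $a$ in the upper bound of Theorem 1 cannot be removed. To see this, take $d=1$ and $\mu=\delta_a+\varepsilon\delta_1$ with $a<1$. Then $r_1\le1$, and (1) gives $\Psi_\mu(r_1)V_\mu(r_1)\le\varepsilon$. As $a\downarrow0$, the exponent at the radii $1/\varepsilon$, $2/\varepsilon$, $4/\varepsilon$ tends to $2$, $3$, $5$. For a stable law $Q$, the three corresponding values of $-\log|\widehat Q|$ form a geometric progression. So $\liminf_{a\downarrow0}D_{\rm st}(\mu)$ is bounded below by a positive constant independent of $\varepsilon$.

The powers of $k$ in Theorem 2 are not optimized, and we do not analyze the cost of computing the nodes. For $k\ge2$, the competing summands are isotropic. All results concern one-time marginals with unclipped scales, and they give no bound on the error of a learned reverse sampler.
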